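# Few Limits Bind in AC Optimal Power Flow on Meshed Networks With Random Loads

Claude

*Autonomous unpublished manuscript*

***Abstract*—Real-time optimal power flow methods count on few voltage and line limits being reached at once. We prove a quantitative form of this premise for the nonconvex AC model with arbitrary topology. We assume resistive-inductive series lines, strongly convex device costs, and an independent Gaussian component in every load. The bound holds simultaneously for all stationary points with voltages between 1/2 and 2 p.u. and with bounded average injections, prices and multipliers. On a planar $n$-bus network, or any union of boundedly many forests, the number of binding limits is with high probability at most of order $1+n(\epsilon^{2/5}+\gamma^{2/3}+\omega)$, up to factors logarithmic in $n$ and the data. Here $\epsilon$ is a normalized line impedance, $\gamma$ is the congestion price per bus, and $\omega$ measures how the R/X ratio varies around cycles. Examples attain each of the three terms up to a logarithm. In particular, cycles with mixed R/X ratios permit far more congestion than radial or lossless networks.**

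***Index Terms*—Optimal power flow, congestion, active constraints, smoothed analysis.**

## I. Introduction

The real-time optimal power flow (OPF) algorithm of Tang, Dvijotham and Low [1] computes sensitivities only at the neighbors of the slack bus and at buses where a limit has been reached. Its efficiency rests on the empirical premise that such buses are rare. The formulation does not guarantee this, since on every network there are data for which all voltage limits bind. We ask how many limits can bind when the loads fluctuate, and which features of the network decide the answer.

Several works observe or exploit this sparsity. Reference [2] showed by screening that many flow limits of test networks are redundant; [3] and [4] learned active constraints from samples; [5] studied DC OPF, where generically the number of binding inequalities, generator limits included, is one less than the number of generators. We know of no published bound showing that a vanishing fraction of the network limits bind in AC OPF. The closest mathematical results come from statistics. Reference [6] used Stein's identity to study the dimension of the face on which a shape-restricted regression lands; [7] analyzed trend filtering on graphs by metric entropy; [8] transferred total variation bounds from paths to general graphs by depth-first search. These works concern a convex program, whereas AC OPF can have several local optima [9], any of which a real-time algorithm may track.

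In this paper, we bound the number of binding limits at all stationary points of bounded size at once. As in smoothed analysis [10], the mean loads are arbitrary and are perturbed by Gaussian noise. We require strongly convex costs, but no linearization, light loading, unique power flow solution or exact convex relaxation. The proof replaces Stein's identity by a volume comparison that tolerates nonconvexity. We also identify a spanning-tree invariant that controls congestion in meshed networks, and give examples that match the bound up to logarithms.

## II. Model and Formulation

### A. Network Model

The network is a connected simple graph $(N^+,E)$, where $N=\{1,\dots,n\}$, $N^+=N\cup\{0\}$, and bus 0 is the slack bus. Let $E$ be a union of $D\le n$ forests. Planar networks allow $D\le3$.

Line $e$ has series admittance $y_e\ne0$ with $\operatorname{Re}y_e\ge0\ge\operatorname{Im}y_e$. There are no shunts, and $Y$ is the admittance matrix. Voltages $V\in\mathbb C^{N^+}$ determine
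$$I_i=(YV)_i,\qquad s_i=V_i\bar I_i,\qquad I_e=y_e(V_i-V_j)\quad\text{for }e=(i,j).$$
We regard $\mathbb C^n$ as $\mathbb R^{2n}$, with $\langle a,b\rangle=\operatorname{Re}a^*b$. The letter $C$ denotes absolute constants that may change between occurrences.

Let $nz$ be the least total impedance $\sum|y_e|^{-1}$ of a spanning tree, and let $\sigma=z\max_e|y_e|$. Writing $y_{\mathsf T}=\prod_{e\in\mathsf T}y_e$ for a spanning tree $\mathsf T$, define the *phase dispersion*
$$\omega=\frac1n\log\frac{\sum_{\mathsf T}|y_{\mathsf T}|}{\left|\sum_{\mathsf T}y_{\mathsf T}\right|}.$$
Any two spanning trees are related by exchanges along cycles. Hence $\omega=0$ if the R/X ratio is constant on each cycle, which covers all radial and all lossless networks. If the impedance angles lie in an interval of length $2\vartheta$, then
$$0\le\omega\le-\log\cos\vartheta.\tag{1}$$
This follows from the matrix-tree theorem and the inequality $|\det(A+\mathrm jA')|\ge\det A$ for real symmetric $A\succ0$ and $A'$.

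### B. Problem Formulation

Bus $i\in N$ has a load $d_i$ and a device with output $u_i=s_i+d_i$. The cost $C_i:\mathbb C\to\mathbb R\cup\{+\infty\}$ is closed and strongly convex, and is infinite outside the range of the device. That range may be a single point. The cost and power limits at the slack bus are arbitrary.

We choose the units of power and cost so that each $C_i$ is 1-strongly convex and
$$d=d^{\rm mean}+\xi,\qquad \xi\sim\mathcal N(0,\mathrm{Id}_{2n}).$$
By conditioning, $d^{\rm mean}$ may be any random vector independent of $\xi$, so correlated loads are allowed.

The limits are $\underline v_i\le|V_i|^2\le\overline v_i$ and $|I_e|^2\le\overline\ell_e$. They are enforced by closed convex functions $\Phi_i,\Phi_e\ge0$ that vanish on $[\underline v_i,\overline v_i]$ and $(-\infty,\overline\ell_e]$. Indicator functions give hard limits, and finite functions give penalties.

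A *stationary point* for the load $d$ consists of voltages $V$, prices $\pi\in\mathbb C^{N^+}$ and multipliers $\lambda$ such that
$$\pi_i\in\partial C_i(u_i)\ \ (i\in N),\qquad\lambda_i\in\partial\Phi_i(|V_i|^2),\qquad\lambda_e\in\partial\Phi_e(|I_e|^2),$$
and $V$ is a critical point of the quadratic form
$$H(h)=\sum_{i\in N^+}\Big(\langle\pi_i,s_i(h)\rangle+\lambda_i|h_i|^2\Big)+\sum_e\lambda_e|I_e(h)|^2.$$
This includes every KKT point of the OPF problem [1, (2)]. It also includes every local optimum of the penalized problem [1, (4)] with nonsingular power flow Jacobian. There $-\pi_N$ is the gradient of the slack cost and penalties with respect to $s_N$. Criticality in the angle of $V_0$ follows from the rotation invariance of $H$.

Put $g_e=2\lambda_e\bar I_e$, so that $|g_e|$ is the shadow price of the current rating of line $e$. For $B\ge1$ and $\gamma\ge0$, a stationary point is *$(B,\gamma)$-bounded* if $1/2\le|V_i|\le2$ for all $i$ and
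$$\sum_{i\in N}|s_i|^2+\sum_{i\in N^+}\big(|\pi_i|^2+|\lambda_i|\big)\le nB,\qquad\sum_e|g_e|\le n\gamma.\tag{2}$$

Condition (2) alone does not force sparsity. Take $V=\mathbf 1$, $\underline v_0=1$, all $\overline v_i=1$ and $C_i(u)=|u|^2/2$. Choose small $\lambda_i>0$ on $N$, set $\lambda_0=-\sum_N\lambda_i$, solve $Y\pi=-2\lambda$ with $\pi_0=0$, and put $d=\pi_N$. Then a voltage limit binds at every bus.

## III. The Number of Binding Limits

### A. Upper Bound

Fix $B$ and $\gamma$. Let $L\ge2$ be an upper bound on $B$, on $\gamma$, on every $1/\overline\ell_e$, and on $\sum_{e\ni i}|y_e|$ for $i\in N$. Define
$$\epsilon=zB,\qquad\beta=\min\Big\{\gamma^{2/3}\log^{1/3}L+\omega,\ \ (\sigma\gamma^2\log L)^{1/4}\Big\}.$$
A limit is *$\eta$-tight* if the squared magnitude that it restricts is within $\eta$ of it.

**Theorem 1:** In the model of Section II, let $0<\alpha<1$, $\eta=\exp(-C\log^2L)$ and
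$$m_0=C\Big[n\epsilon^{2/5}+n\beta+(1+n\sqrt\epsilon)\log^2L+\log(n/\alpha)\Big],\tag{3}$$
where $C$ is a sufficiently large absolute constant. With probability at least $1-\alpha$, every $(B,\gamma)$-bounded stationary point has at most $m_0$ voltage limits and at most $Dm_0$ line limits that are $\eta$-tight.

The proof is in Appendix A.

The parameters have physical meanings. The number $z$ is the voltage change across an average tree line caused by one standard deviation of one load. One may take $\gamma$ to be twice a bound on the congestion rent per bus, $n^{-1}\sum\lambda_e|I_e|^2$, divided by the smallest current rating. For bounded $B$ and rent, both parameters are small when one customer is small relative to the equipment. If $L$ is polynomial in $1/\epsilon$, the term $n\sqrt\epsilon\log^2L$ is absorbed by $n\epsilon^{2/5}$.

For example, consider a lossless square lattice with $z=O(1/n)$, ratings of order $\sqrt n$, and $L$ polynomial in $n$. Its stationary points with bounded $B$ and bounded rent per bus have $O(n^{2/3}\log^{1/3}n)$ binding limits with high probability.

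The second expression in $\beta$ does not involve $\omega$. It shows that R/X ratios play no role in the bound when there are no line limits. It also gives a vanishing fraction for arbitrary R/X ratios when the impedance magnitudes are comparable.

### B. Size of the Voltage Multipliers

For ordinary voltage bands, the bound on $\sum|\lambda_i|$ in (2) follows from bounds on prices, injections and rent.

**Proposition 1:** Suppose every $[\underline v_i,\overline v_i]$ contains $[1-b,1+b]$, where $0<b\le1$. Every stationary point with $1/2\le|V_i|\le2$ and $\operatorname{Re}V_i\ge0$ for all $i$ satisfies
$$\sum_{i\in N^+}|\lambda_i|\le\frac Cb\Big(\max_{i\in N^+}|\pi_i|\sum_{i\in N}|s_i|+\sum_e\lambda_e|I_e|^2\Big).$$

The proof is in Appendix B.

## IV. Consequence for Real-Time OPF

The gradient computation in [1, (16)] solves $|\mathcal I|+|\mathcal J|$ linear systems. The set $\mathcal J$ consists of the neighbors of the slack bus and the ends of lines at or beyond their limits. The set $\mathcal I$ adds the buses at or beyond a voltage limit.

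**Corollary 1:** In the setting of Theorem 1, use the penalties $\mu\max\{x,0\}^\kappa$ of [1], with $\kappa>1$ and all voltage and line weights $\mu\ge L^3\eta^{1-\kappa}$. With probability at least $1-\alpha$, every $(B,\gamma)$-bounded stationary point satisfies
$$|\mathcal I|+|\mathcal J|\le2\deg(0)+10Dm_0.$$

*Proof:* A violation larger than $\eta$ gives $|\lambda_i|\ge L^3$ or $|g_e|\ge L^2$. By (2), there are at most $n/L$ such violations of each kind. Moreover $n/L\le m_0$, because $\epsilon\ge z\ge1/L$. Theorem 1 counts the remaining ones. ∎

A union bound covers $T$ time instants at an additive cost of $C\log T$ in $m_0$, whatever the dependence across time.

## V. Examples Attaining the Bound

**Theorem 2:** There is an absolute constant $B$ with the following property. For each sufficiently large integer $K$ and each multiple $n$ of $K$, there are three instances with hard limits, $D\le2$, $L\le K^C$, and the parameters in Table I. In each, with probability at least $0.9$, every global optimum is a $(B,\gamma)$-bounded stationary point with at least $n/(2K)$ binding limits of the listed type.

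TABLE I. PARAMETERS OF THE EXAMPLES

| Instance | Limits | $\epsilon$ | $\gamma$ | $\omega$ |
|---|---|---|---|---|
| (a) | voltage | $BK^{-5/2}$ | $0$ | $0$ |
| (b) | line | $BK^{-5}$ | $BK^{-3/2}$ | $0$ |
| (c) | line | $\le BK^{-5}$ | $BK^{-3}$ | $\le CK^{-1}\log K$ |

The proof is in Appendix C.

For fixed $\alpha$ and $n/K\ge\log^2n$, the bound (3) is attained within a constant in (a), within $O(\log^{1/3}K)$ in (b), and within $O(\log K)$ in (c). So the exponents $2/5$, $2/3$ and $1$ of $\epsilon$, $\gamma$ and $\omega$ cannot be increased.

Instance (c) shows an effect that is absent from the DC model. With $\omega=0$, its values of $\epsilon$ and $\gamma$ would allow only about $n/K^2$ congested lines. Cycles that mix resistive and inductive lines can amplify currents, so a very small shadow price can move the nodal prices appreciably. The construction is the resistor-inductor analogue of the classical passive RC networks with gain above one [11].

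## VI. Conclusion and Future Directions

We have shown that random loads and strongly convex costs keep the number of binding limits small at all bounded stationary points of AC OPF, on meshed as well as radial networks.

The constants are not optimized, so the result is a scaling law and gives no numerical estimate for a 300-bus system. The proof uses noise at every bus and strong convexity in both real and reactive power. It would be useful to treat linear costs and free reactive support. Corollary 1 concerns stiff penalties and the optima being tracked, and extending it to the real-time iterates remains open. So does the best exponent of $\gamma$ when R/X ratios are arbitrary and impedance magnitudes are comparable.

## Appendix A: Proof of Theorem 1

We first show that the possible price vectors form a set of small entropy. Shifting each load by a multiple of its prices therefore cannot spread the Gaussian measure much. We then show that this shift expands volume exponentially in the number of tight limits.

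"Bounded" means $(B,\gamma)$-bounded. We use three covering results, for integers $r\ge1$.

1. Functions on $[0,1]$ with $f(0)=0$ and $\|f'\|_{L^2}\le1$ are covered by $e^{Cr}$ sets of sup-norm diameter $1/r$ [12].
2. Functions on $[0,1]$ with modulus and total variation at most 1 are covered by $e^{Cr}$ sets of $L^2$ diameter $1/r$ [13, Thm. 2.7.5].
3. The absolutely convex hull of $M$ vectors of norm at most 1 in a Hilbert space is covered by $e^{Cr}$ balls of radius $C\sqrt{\Lambda_r/r}$, where $\Lambda_r=\log(2+M/r)$. This is the Maurey–Carl inequality [14], combined with the volume bound when $r>M$.

The complex versions follow by separating real and imaginary parts.

### A. Entropy of the Prices

Let $\mathcal E(f)=\sum_{e=(i,j)}|y_e||f_i-f_j|^2$. The sign conditions on $y_e$ give
$$\mathcal E(f)\le\operatorname{Re}\big[(1+\mathrm j)f^*Yf\big]\le\sqrt2\,|f^*Yf|.\tag{4}$$
In particular, $Y_{FF}$ is invertible for every $F\subseteq N$.

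Following the idea of [8], traverse a minimum-impedance spanning tree depth first from bus 0, spending time $|y_e|^{-1}$ on each crossing of $e$. The tour lasts $2nz$. Let $\tau_i$ be the first visit to bus $i$. The linear interpolation $\tilde f$ of $f$ along the tour satisfies $\int|\tilde f'|^2\le2\mathcal E(f)$.

**Lemma 1:** Consider vectors with $f_0=0$.

(i) Those with $\mathcal E(f)\le a^2$ are covered by $e^{Cr}$ sets of sup-norm diameter $Ca\sqrt{nz}/r$.

(ii) Those with $\|(Yf)_N\|_1\le a$ are covered by $e^{Cr}$ sets of sup-norm diameter $Canz/r^2$.

*Proof:* Part (i) is the first covering result applied to $\tilde f$. For (ii), let $\Psi_f(\tau)=\sum_{\tau_i>\tau}(Yf)_i$. Its modulus and variation are at most $a$. Split the class into $e^{Cr}$ parts on which $\Psi_f$ varies by at most $a\sqrt{2nz}/r$ in $L^2$. If $h$ is the difference of two members of one part, then $h^*Yh=\int\overline{\tilde h'}\,\Psi_h$. So (4) gives $\mathcal E(h)^{1/2}\le2\|\Psi_h\|_{L^2}$. Apply (i) to a translate of each part. ∎

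Let $\mathbf A$ be the bus-line incidence matrix without row 0, and let $X=Y_{NN}^{-1}\mathbf A\operatorname{diag}(y)$. Its column $\chi_e$, extended by zero at bus 0, holds the distribution factors of line $e$, meaning that $I_e=\chi_e^TI$.

**Lemma 2:** Let $\mathcal W$ be the absolutely convex hull of $M$ of the vectors $\chi_e$.

(i) If $r\ge n\omega$, then $\mathcal W$ is covered by $e^{Cr}$ sets of Euclidean diameter $C\sqrt{n\Lambda_r}/r$.

(ii) For every $r$, it is covered by $e^{Cr}$ sets of Euclidean diameter $Cn\sqrt{\sigma\Lambda_r}/r^{3/2}$.

*Proof:* (i) We first show that every minor of $X$ has modulus at most $e^{n\omega}$. Given equally many buses and lines, form $\mathbf A'$ from $\mathbf A$ by replacing the rows of those buses with the unit rows of those lines. Then $\mathbf A'$ is totally unimodular. Since $X\mathbf A^T=\mathrm{Id}$, the minor equals $\pm\det(X\mathbf A'^T)$. By Cauchy–Binet,
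$$\det(X\mathbf A'^T)=\frac{\sum_{\mathsf T}y_{\mathsf T}\det\mathbf A_{\mathsf T}\det\mathbf A'_{\mathsf T}}{\sum_{\mathsf T}y_{\mathsf T}},$$
which proves the claim.

We may take $r$ to be a power of two. Select the vectors greedily, each as far as possible from the complex span of its predecessors. Write these distances as $x_i\sqrt{n/r}$, so that $x_1\ge x_2\ge\cdots$, with $x_i=0$ beyond the rank. By Cauchy–Binet, the product of the first $p$ distances is at most $e^{n\omega}\binom np^{1/2}$. Thus, for $p\le r$,
$$\sum_{i\le p}\log x_i\le r+\frac p2\log\frac{er}p\le2r.$$
By monotonicity, $\sum_{i\le r}\log^+x_i\le2r$. Hence $x_r\le e^2$, and $\sum_pp\log^+x_p\le4r$, where $p$ runs over the powers of two up to $r$.

For such $p<r$, let $P_p$ project onto the Gram–Schmidt directions numbered $p,\dots,2p-1$. Let $P_r$ project onto all remaining directions. Then $\|P_p\chi_e\|\le x_p\sqrt{n/r}$. Put $\rho_0=\sqrt{n\Lambda_r}/r$. Since $\Lambda_p\le(r/p)\Lambda_r$, the Maurey–Carl inequality covers $P_p\mathcal W$ by $e^{Cp}$ balls of radius $Cx_p(r/p)\rho_0$.

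For $p=r$ this radius is at most $C\rho_0$. For $p<r$ the balls have real dimension at most $2p$. Refining them to radius $(p/r)\rho_0$ multiplies their number by at most
$$\exp\big(Cp\,[1+\log^+x_p+\log(r/p)]\big).$$
The exponents sum to at most $Cr$, and the radii sum to at most $C\rho_0$.

(ii) By (4), $\mathcal E(\chi_e)\le\sqrt2\,|y_e|^{1/2}\mathcal E(\chi_e)^{1/2}$, so $\mathcal E(\chi_e)\le2\sigma/z$. Apply the Maurey–Carl inequality in the norm $\mathcal E^{1/2}$, and then Lemma 1(i). ∎

Let $\Pi$ be the set of vectors $\pi_N$ of all bounded stationary points, for all loads. Let $\varphi$ be the density of $d$, and let $\mathbb B_R$ be the ball of radius $R$ in $\mathbb C^n$. Put
$$m_*=\lceil n\epsilon^{2/5}+n\beta+\log(nL)\rceil\ge n/L.$$

**Lemma 3:** If $R\le\sqrt n/L$, then
$$\int\sup_{v\in12\Pi+\mathbb B_R}\varphi(x-v)\,dx\le e^{Cm_*}.$$

This is a Shtarkov integral. Bounding it by covering numbers and local Gaussian widths is a known method; see [15].

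*Proof:* Put $w_i=\pi_i\bar V_i$. Criticality of $H$ at bus $i\in N$ reads
$$(Yw)_i=-\overline{\pi_iI_i}-2\lambda_i\bar V_i-\sum_e\mathbf A_{ie}y_eg_e.\tag{5}$$
Hence $w=w_0\mathbf 1+\hat w-\sum_eg_e\chi_e$, where $\hat w_0=0$ and $\|(Y\hat w)_N\|_1\le6nB$. Also $\|(YV)_N\|_1\le2n\sqrt B$. For any two bounded stationary points,
$$\|\pi_N-\pi_N'\|\le2\|w_N-w_N'\|+2\sqrt{nB}\,\|V-V'\|_\infty.\tag{6}$$

Let $r\ge m_*$. We cover each ingredient by $e^{Cr}$ sets and record its contribution to (6).

- Fixing $w_0$ and $V_0$ to precision $e^{-r}$ contributes at most $C/r$.
- By Lemma 1(ii), $\hat w$ and $V-V_0\mathbf 1$ contribute at most $C\epsilon n^{5/2}/r^2\le Cm_*^{5/2}/r^2$.
- If $g_e\ne0$, then $4|y_e|\ge|I_e|\ge L^{-1/2}$. At most $M=4nL^{3/2}$ lines have such an admittance, so $\Lambda_r\le C\log L$. By Lemma 2, $\sum g_e\chi_e$ contributes at most $Cm_*^{3/2}/r$ or $Cm_*^2/r^{3/2}$, according to which expression attains $\beta$.

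So for every $r\ge m_*$, the set $\Pi$ is covered by $e^{Cr}$ sets of diameter $Cm_*^{3/2}/r$.

Take one of the $e^{Cm_*}$ parts $\Pi'\subseteq\Pi$ obtained for $r=m_*$. Let $\mathcal A=12\Pi'+\mathbb B_R$ and fix $v^\circ\in\mathcal A$. The diameter of $\mathcal A$ is at most $C\sqrt{m_*}$. By Dudley's entropy bound [16], $Z=\sup_{v\in\mathcal A}\langle\xi,v-v^\circ\rangle$ satisfies
$$\mathbb EZ\le C\int_0^{C\sqrt{m_*}}\big(m_*^{3/2}/x\big)^{1/2}dx+R\sqrt{2n}\le Cm_*.$$
A change of variables and Gaussian concentration [16, Thm. 5.5] give
$$\int\sup_{v\in\mathcal A}\varphi(x-v)\,dx\le\mathbb Ee^Z\le\exp\big(\mathbb EZ+\tfrac12\operatorname{diam}(\mathcal A)^2\big)\le e^{Cm_*}.$$
Sum over the parts. ∎

### B. Confining the Nonconvexity

For a bounded stationary point, put $\nu_i=1+|I_i|^2+|\pi_i|^2+|\lambda_i|$ and $\|f\|_\nu^2=\sum_{i\in N}\nu_i|f_i|^2$. Note that $\sum_N\nu_i\le5nB$. Let $\delta_r=20n^2\epsilon/r^2$. The next lemma adapts the partition method of [12].

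**Lemma 4:** For each $r$ there is a fixed family of at most $4^r$ bus sets, each containing bus 0 and having at most $2r$ elements, with the following property. For every bounded stationary point, some set $T$ in the family satisfies
$$\|f\|_\nu^2\le\delta_r\mathcal E(f),\qquad\|f\|_\nu\le2\delta_r\|(Yf)_{N\setminus T}\|\tag{7}$$
for all $f$ vanishing on $T$.

*Proof:* Cut the tour into $r$ equal intervals, and place bus $i$ at $\tau_i$. If an interval has $\nu$-mass $v$, cut it into $a=1+\lfloor rv/(5nB)\rfloor$ equal pieces. These numbers sum to at most $2r$, so there are at most $\binom{2r}r$ outcomes. Let $T$ consist of the first bus in each nonempty piece.

For a bus in the interval, $|f_i|^2\le\frac{2nz}{ra}\int|\tilde f'|^2$, with the integral taken over that interval. Multiplying by $v\le5nBa/r$ and summing gives the first inequality. The second follows from (4) and $\|f\|\le\|f\|_\nu$. ∎

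Fix $k=\lceil1500\,n\sqrt\epsilon\rceil$, so that $\delta:=\delta_k\le10^{-5}$ and $k\ge n/L$. Take $T$ from Lemma 4 with $r=k$, and let $F=N\setminus T$. For $q\in\mathbb C^F$ and $f=Y_{FF}^{-1}q$, define
$$Q_\pi(q)=\operatorname{Re}\sum_{i\in F}\big(\delta(1+\mathrm j)-\pi_i\big)\bar f_iq_i.$$
We claim that the symmetric matrix of this form satisfies
$$\|Q_\pi\|\le4\delta,\qquad\operatorname{tr}|Q_\pi|\le Ck.\tag{8}$$

The coefficients in $Q_\pi$ have modulus at most $2\sqrt{\nu_i}$, so it suffices to consider the real-linear map $q\mapsto(\sqrt{\nu_i}f_i)_i$. By (7), its norm is at most $2\delta$. For $r\ge k$, require $f$ to vanish also on the set given by Lemma 4 for $r$. This imposes at most $4r$ real conditions, and on the resulting subspace the norm is at most $2\delta_r$. So singular value number $4r+1$ is at most $2\delta_r$. The singular values therefore sum to at most $C(k\delta+\sum_{r\ge k}\delta_r)\le Ck$, which proves (8).

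### C. The Volume Estimate

We divide the limits into families. The upper voltage limits on $N$ form one family, and the lower limits form another. Root the trees in each of the $D$ forests, using bus 0 as a root where it occurs. Split each forest in two according to the parity of the depth of the child end of a line.

This gives $2+2D$ families. In each, limit $c$ compares $|a_c(V)|^2$ with a number $b_c$, where $a_c$ is linear. Each limit also has a *private bus* in $N$ that no other limit of its family involves.

Fix a family. Let $\theta=L^{-c_1}$, with $c_1$ a large absolute constant, and put
$$S_l(V)=\big\{c:\ \big||a_c(V)|^2-b_c\big|\le\theta^{2l}\big\}.$$
For $l,m\ge1$, let $\Sigma$ consist of the bounded stationary points, together with their loads, for which $|S_l|=m$ and $|S_{l-1}|\le2m$. Put $\rho=\theta^{2l-1}$ and $R=\rho\sqrt n$. For $x\in\mathbb C^n$, let $\Sigma_x$ be the part of $\Sigma$ where $\|d+12\pi_N-x\|\le R$, and let $E_x$ be its set of loads. These sets, and $\{(d,x):d\in E_x\}$, are countable unions of compact sets and hence measurable.

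**Lemma 5:** For every $x$,
$$\operatorname{vol}E_x\le3^{-m}\exp\big(Ck\log(1/\rho)+C\log n\big)\operatorname{vol}\mathbb B_R.$$

*Proof:* Here $O(\cdot)$ hides a factor $L^C$ with $C$ independent of $c_1$. We choose $c_1$ last, so that every factor $O(\theta)$ is as small as needed. Unmarked norms and inner products are over $N$.

*Step 1: Comparing two points.* Partition $\Sigma_x$ into cells on which the set $T$ is fixed, each $V_i$ with $i\in T$ varies by at most $\theta\rho$, and $V_0$ and $\pi_0$ vary by at most $\theta\rho^2/n$. At most $\exp(Ck\log(1/\rho)+C\log n)$ cells are needed.

Take two points of a cell. Mark the second by primes, write $\Delta$ for differences, and let $h=\Delta V$. Strong convexity gives
$$\langle\Delta\pi,\Delta u\rangle\ge0,\qquad\|\Delta u\|\le\|\Delta\pi\|.\tag{9}$$
Criticality gives $H(V')-H(V)=H(h)$ and $H'(V)-H'(V')=H'(h)$. Adding these and using the monotonicity of each $\partial\Phi$, we obtain
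$$\sum_{i\in N^+}\langle\Delta\pi_i,\Delta s_i\rangle\le-H(h)-H'(h).$$
Since $\lambda_e\ge0$,
$$-H(h)\le-\operatorname{Re}\sum_{i\in N^+}\pi_i\bar h_i(Yh)_i+\sum_{i\in N^+}|\lambda_i||h_i|^2.$$
The terms with $i=0$ in both displays are $O(\theta R^2)$, because $s_0$, $(Yh)_0$ and $\lambda_0$ are $O(n)$ and $\pi_0=O(\sqrt n)$.

Let $f$ equal $h$ on $F$ and zero on $T$, and put $q=(Yf)_F$. On $N$, the entries of $h-f$ and $Y(h-f)$ are $O(\theta\rho)$. Also $\|f\|\le\|q\|$ and $\|Yf\|\le2L\|q\|$. By (2), replacing $h$ with $f$ therefore causes an error $O(\theta R(R+\|q\|))$. Bounding $\sum|\lambda_i||f_i|^2$ by (7) and (4) gives
$$\langle\Delta\pi,\Delta s\rangle\le Q_\pi(q)+Q_{\pi'}(q)+O\big(\theta R(R+\|q\|)\big).$$
Now expand $\|\Delta d+12\Delta\pi\|^2\le4R^2$, using $\Delta d=\Delta u-\Delta s$ and (9). This yields
$$\|\Delta d\|^2+144\|\Delta\pi\|^2\le4R^2+24(Q_\pi+Q_{\pi'})(q)+O\big(\theta R(R+\|q\|)\big).\tag{10}$$

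We also have the exact identity
$$\Delta s_i=V_i\overline{(Yh)_i}+h_i\bar I_i'.\tag{11}$$
Restrict it to $F$, and use $|V_i|\ge1/2$ and (7) for the second point. This gives
$$\|q\|\le3\|\Delta s\|+O(\theta R)\le3\|\Delta d\|+3\|\Delta\pi\|+O(\theta R).$$
By (8), the $Q$ terms in (10) can now be absorbed on the left. Hence $\|\Delta d\|$, $\|\Delta\pi\|$ and $\|q\|$ are at most $CR$, and $\|h\|$ and $\|\Delta I\|$ are $O(R)$.

*Step 2: Refining the cells.* On a cell, $(V_N,I_N,\pi_N)$ lies in a ball of radius $R'=O(R)$ in $\mathbb R^{6n}$. Round its coordinates, measured from the center, toward zero to multiples of $R'/\sqrt k$. The resulting integer vector has $\ell_1$ norm at most $k$. So there are at most $2^k\binom{6n+k}k\le e^{Ck\log L}$ outcomes. Split the cell accordingly. On each part, every coordinate varies by $O(\rho)$.

For two points of one part, each $|a_c|^2$ differs by $O(\rho)$. Since $\theta\rho+O(\rho)\le\rho/\theta$, we have $S_l(V)\subseteq S_{l-1}(V')$. Fixing $V'$ shows that $S_l$ takes at most $4^m$ values on the part. Split once more, so that $S_l=S$ is constant. Fix a reference point, marked by $\circ$, in each final cell.

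*Step 3: Linearization.* Let $(Jh)_i=V_i^\circ\overline{(Yh)_i}+h_i\bar I_i^\circ$ for $i\in N$. For two points of a final cell, (11) and $\rho\le\theta$ give
$$\Delta s=Jh+O(\theta R)=Jf+O(\theta R).\tag{12}$$
By (7), the map $q\mapsto(Jf)_F$ has an inverse of norm at most 3. Hence $q=A\Delta s+O(\theta R)$ for a fixed real-linear map $A$ with $\|A\|\le3$. Replacing $\pi$ and $\pi'$ by $\pi^\circ$ in the $Q$ terms costs $O(\rho R^2)$.

Let $G$ be the absolute value of the symmetric matrix of $v\mapsto2Q_{\pi^\circ}(Av)$. By (8), $\|G\|\le72\delta$ and $\operatorname{tr}G\le Ck$. By (9),
$$\langle\Delta s,G\Delta s\rangle\le2\langle\Delta d,G\Delta d\rangle+2\|G\|\|\Delta\pi\|^2.$$
Since $48\|G\|\le1/2$, inequality (10) implies
$$\langle\Delta d,(\mathrm{Id}-48G)\Delta d\rangle+143\|\Delta\pi\|^2\le4R^2(1+O(\theta)).\tag{13}$$

*Step 4: Using the tight limits.* For $c\in S$, the two values of $|a_c|^2$ differ by at most $2\theta\rho$. Their difference equals $\langle a_c(V+V'),a_c(h)\rangle$. By Step 2,
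$$\langle a_c(V^\circ),a_c(h)\rangle=O(\theta\rho+\rho^2)=O(\theta\rho).$$
In this expression, the coefficient of the private bus has modulus at least $L^{-C}$. For a voltage limit this is clear. For a line it follows from $|I_e^\circ|^2\ge1/(2L)$ and $|y_e|\ge|I_e^\circ|/4$. So changes of size $O(\theta\rho)$ at bus 0 and at the private buses move $h$ into
$$\mathcal L=\{v:\ v_0=0,\ \ \langle a_c(V^\circ),a_c(v)\rangle=0\ \text{ for all }c\in S\}.$$

This space has real dimension $2n-m$. The orthogonal projection $P$ onto $(J\mathcal L)^\perp$ thus has rank at least $m$. By (12), $\|P\Delta s\|=O(\theta R)$, and so $\|P\Delta d\|\le\|\Delta\pi\|+O(\theta R)$ by (9). Then (13) gives
$$\langle\Delta d,W\Delta d\rangle\le4R^2(1+O(\theta)),\qquad W=\mathrm{Id}-48G+143P.$$
Since $\frac12\mathrm{Id}\preceq\mathrm{Id}-48G\preceq\mathrm{Id}$,
$$\det W\ge144^m\det(\mathrm{Id}-48G)\ge144^me^{-Ck}.$$

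By the isodiametric inequality, the outer volume of a set is at most the volume of a ball of the same diameter. Apply this in the norm defined by $W$. The loads of one final cell have outer volume at most
$$(1+O(\theta))^n(\det W)^{-1/2}\operatorname{vol}\mathbb B_R\le12^{-m}e^{Ck}\operatorname{vol}\mathbb B_R.$$
Multiplying by the number of final cells proves the lemma. ∎

### D. Completion of the Proof

Let $E_\Sigma$ be the set of loads occurring in $\Sigma$. Each $d\in E_\Sigma$ belongs to $E_x$ for all $x$ in some ball of radius $R$. By Fubini's theorem,
$$\Pr(d\in E_\Sigma)\operatorname{vol}\mathbb B_R\le\int\Big(\int_{E_x}\varphi\Big)dx\le\sup_x\operatorname{vol}E_x\int\sup_{v\in12\Pi+\mathbb B_R}\varphi(x-v)\,dx.$$
Let $l_*=\lceil\log_2L\rceil$. For $l\le l_*$, Lemmas 3 and 5 give
$$\Pr(d\in E_\Sigma)\le3^{-m}\exp\big(C(m_*+k\log^2L)\big).\tag{14}$$

Suppose a bounded stationary point has $|S_{l_*}|\ge m_1$, where $m_1\ge n/L$. Then some $l\in\{1,\dots,l_*\}$ has $|S_{l-1}|\le2|S_l|$, for otherwise $|S_0|>2^{l_*}m_1\ge n$. For this $l$ we have $|S_l|\ge m_1$.

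Sum (14) over $l\le l_*$, over $m\ge m_1$, and over the at most $4n$ families. The total is at most $\alpha$ when
$$m_1=C\big(m_*+k\log^2L+\log(n/\alpha)\big).$$
Finally, $\theta^{2l_*}\ge\exp(-C\log^2L)$, and the slack bus adds at most two voltage limits. This proves Theorem 1. ∎

## Appendix B: Proof of Proposition 1

The function $\psi(v)=-v\log v$ is holomorphic near the compact half annulus that contains the voltages. Put $h_i=\psi(V_i)$. Taylor's formula gives $|I_e(h)|\le C|I_e|$ and
$$\sum_{i\in N^+}|(Yh)_i-\psi'(V_i)I_i|\le C\mathcal E(V).$$
Since the currents $I_i$ sum to zero, (4) shows that both $\mathcal E(V)$ and $\sum_{N^+}|I_i|$ are at most $C\sum_N|s_i|$.

The derivative of $H$ at $V$ along $h$ vanishes. Its price and line terms are bounded by $C$ times the bracket in the proposition. Its remaining terms are $-\lambda_i|V_i|^2\log|V_i|^2$. Each is at most $-b|\lambda_i|/C$, because $\lambda_i>0$ requires $|V_i|^2\ge1+b$ and $\lambda_i<0$ requires $|V_i|^2\le1-b$. ∎

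## Appendix C: Proof of Theorem 2

Each network consists of $n/K$ copies of a block with $K$ non-slack buses, joined only at the slack bus. Fix $V_0=1$, with no slack cost or power limits, so that $\pi_0=0$. Let $C_i(u)=|u|^2/2$. The problem splits over the copies, and we work in one of them.

There $V=\mathbf 1+ZI$, with $Z$ symmetric, and $\pi=s+d$. Every bus has the loose limits $1/4\le|V_i|^2\le4$. One distinguished quantity $a(V)=a_0+\chi^TI$ has the limit $|a(V)|\le a_0+\|\chi\|$. The mean load is $-20\chi/\|\chi\|$.

*Block (a).* Take a path from the slack bus with resistances $K^{-5/2}$. Let $a$ be the last voltage, whose loose upper limit we omit. Then $a_0=1$ and $1/(2K)\le\|\chi\|\le1/K$.

*Block (b).* Take a path with resistances $K^{-5}$, and let $a$ be the current into the slack bus. Then $a_0=0$ and $\|\chi\|=\sqrt K$.

*Block (c).* Take buses $b_0,c_1,b_1,\dots,c_p,b_p$ and a small constant $\zeta>0$. Join $b_0$ to the slack bus with admittance 1, and let $a$ be the current on this line, so $a_0=0$. For $r=1,\dots,p$, add a stage with these admittances:

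- $\zeta^{2r-1}$ from $c_r$ to $b_{r-1}$, and $-\mathrm j\zeta^{2r-1}$ from $c_r$ to the slack bus;
- $\zeta^{2r}$ from $b_r$ to $b_{r-1}$, and $-\mathrm j\zeta^{2r}$ from $b_r$ to $c_r$.

By symmetry of $Z$, the vector $\chi$ is the potential produced by a unit current at $b_0$ with the slack bus grounded. The stages after stage $r$ act as a shunt $\zeta^{2r+1}t_r$ at $b_r$, with $t_p=0$. If $|t_r|\le1$, Kirchhoff's law at $c_r$ and $b_r$ gives
$$\frac{\chi(c_r)}{\chi(b_{r-1})}=\frac{1+\mathrm j}2+O(\zeta),\qquad\frac{\chi(b_r)}{\chi(b_{r-1})}=1+\frac{\mathrm j}2+O(\zeta),\qquad t_{r-1}=\frac{1-\mathrm j}2+O(\zeta),$$
with absolute implied constants. For small $\zeta$, backward induction shows that every $|t_r|\le1$ and every stage has gain at least $1.1$. Also $\chi(b_0)=1/(1+\zeta t_0)$. So $p=\lceil C\log K\rceil$ gives $\|\chi\|\ge K^2$.

Rescale the impedances so that the largest modulus is $K^{-5}$. This leaves $\chi$ unchanged. Attach the remaining $K-2p-1$ buses directly to the slack bus with resistance $K^{-5}$. They do not affect the ratio that defines $\omega$. Applying (1) to the other $2p+1$ buses gives $\omega\le CK^{-1}\log K$.

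*Common estimates.* All admittance moduli lie in $[1,K^C]$, and each row of $Z$ has norm at most $1/K$. For paths this is direct. In (c), a column $f$ of $Z$ satisfies $\|f\|_\infty^2\le K^{-4}\mathcal E(f)\le\sqrt2K^{-4}\|f\|_\infty$ by (4). Therefore
$$\|V-\mathbf 1\|_\infty\le\|I\|/K,\qquad\|s-\bar I\|\le\|I\|^2/K.\tag{15}$$

The feasible set is compact and contains $V=\mathbf 1$. So an optimum exists, and every optimum has $\|\pi\|\le\|d\|$ and $\|I\|\le4\|d\|$. In (b) and (c), $\chi$ is the admittance of the distinguished line times a row of $Z$. The line limit thus keeps the voltage at its non-slack end within $1/K$ of 1. Consequently distinct active limits involve distinct single voltages, and KKT multipliers exist.

*The distinguished limit binds.* For large $K$, with probability at least $0.99$,
$$\|d\|^2\le3K\quad\text{and}\quad-\operatorname{Re}\chi^T\bar d\ge15\|\chi\|.$$
On this event, (15) shows that no loose limit binds. Suppose the distinguished limit does not bind either. Then (5) gives $\|\pi\|/2\le\|w\|\le\|\pi\|\|I\|/K$, so $\pi=0$ and $s=-d$. Now $\|I\|\le2\|d\|$, and (15) gives $\|I+\bar d\|\le12$. Hence $\operatorname{Re}a(V)\ge a_0+3\|\chi\|$, which is infeasible. By Markov's inequality, the limit binds in at least half of the copies with probability at least $0.98$.

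*The optimum is bounded.* Let $U=1+\|d\|/\sqrt K+|\chi^T\bar d|/\|\chi\|$. Each moment of $U$ is bounded uniformly in $K$. If $\lambda$ is the distinguished multiplier, we claim that
$$\lambda|a(V)|\,\|\chi\|+\sum_{\rm loose}|\lambda_i|\le CU^C.\tag{16}$$

If $U>\sqrt K/10$, equation (5) contains at most one nonzero multiplier at each bus. It bounds the left side of (16) by $K^CU^2$, and hence by $CU^C$.

If $U\le\sqrt K/10$, no loose limit binds. The orthogonal projection of $-\bar d$ onto $\{I:\chi^TI=0\}$ is feasible. Comparing with it and using (15) gives $\|\pi\|\le2U^2$. Differentiate $H$ in the current direction $\bar\chi/\|\chi\|$, multiplied by the phase of $a(V)$. The derivative of $s$ has norm at most 3, so $2\lambda|a(V)|\|\chi\|\le3\|\pi\|$. This proves (16).

Each copy therefore contributes at most $CKU^C$ to the first sum in (2). The identity $H(V)=0$ bounds its contribution to $|\lambda_0|$ by the same amount. In (b) and (c), it contributes at most $CU^C/\|\chi\|$ to $\sum|g_e|$. Apply Markov's inequality to the sum of $U^C$ over the copies. With probability at least $0.95$, condition (2) holds with an absolute constant $B$ and with $\gamma$ as in Table I. ∎
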